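# High dimensional Bernstein–von Mises: convex credible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian location model of growing dimension, we study convex credible sets centered at the posterior mean, and assess their coverage in probability under the prior. For two classes of priors we show that linear and quadratic statistics are the only obstructions to the matching of posterior and frequentist probabilities. (i) For Gaussian priors with shrinkage weights bounded away from zero, coverage is asymptotically exact if and only if an explicit function of the first two posterior moments of the set tends to zero. The underlying bound is dimension free and has an exponent of optimal order. (ii) For i.i.d. priors with a positive density and bounded shrinkage, such as the Laplace, Student and horseshoe, the two probabilities merge whenever the set is asymptotically independent of linear statistics and uncorrelated with quadratic ones. Result (ii) is a case of a noise sensitivity theorem for convex sets, valid for i.i.d. coordinates whose density has a Gaussian lower bound.

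*Keywords and phrases:* high dimensional inference, credible set, coverage, heavy tailed prior, noise sensitivity.

A credible set is useful to a frequentist if its posterior probability approximates its coverage. In fixed dimension the Bernstein–von Mises theorem secures this for all reasonable sets at once. Cox [4] and Freedman [10] found that in infinite dimensions it fails for Euclidean balls, even when the true parameter is drawn from the prior.

Johnstone [12] isolated the mechanism in a model with $p$ Gaussian coordinates, each shrunk by a factor $w$. The full posterior matches the sampling law only if $1-w=o(p^{-1/2})$. Squared error loss needs only $w\to1$, and linear functionals are less demanding still. When $w$ stays below one, the frequentist mean of the squared loss moves with the true parameter, on the scale of the posterior standard deviation.

Thus, once the prior has a lasting effect, validity depends on the shape of the credible set. Practice uses many shapes besides Euclidean balls, for example simultaneous intervals for large families of contrasts, or operator norm balls. Nearly all of them are convex. A general set can fail through a polynomial of any degree. We show, in the models below, that a convex set can fail only through the two kinds of functional examined in [12], the linear and the quadratic.

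## 1. Growing location models

For $k=1,\dots,p$, with $p\to\infty$, we observe

$$(\mathbf D)\qquad Y_k=\theta_k+\sigma\epsilon_k,\qquad \epsilon_k\overset{\rm iid}\sim N(0,1).$$

Write $\hat\theta$ for the posterior mean. The prior is of one of two types.

**(G)** *Gaussian:* $\theta_k=\tau_k\zeta_k$ with $\zeta_k$ i.i.d. $N(0,1)$. The scales $\sigma,\tau_k>0$ may depend on $p$.

**(H)** *Heavy tailed:* $\sigma=1$, and the $\theta_k$ are i.i.d. with a fixed positive density for which $\sup_y|\hat\theta(y)-y|=b<\infty$.

Condition (H) holds if the logarithm of the density is Lipschitz outside a bounded set. This covers the Laplace, Student and horseshoe priors.

Under (H) the *error* is $\xi=\theta-\hat\theta$. Under (G) we standardize it. With $w_k=\tau_k^2/(\sigma^2+\tau_k^2)$,

$$\xi_k=\frac{\theta_k-w_kY_k}{\sigma\sqrt{w_k}}=\sqrt{1-w_k}\,\zeta_k-\sqrt{w_k}\,\epsilon_k,\tag{1}$$

so that $\xi$ is standard normal and independent of $Y$.

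Let $K=K_p$ be a nonrandom convex Borel set. The credible set $\{\theta:\xi\in K\}$ has posterior probability $P(\xi\in K|Y)$ and coverage

$$\beta(\theta)=P(\xi\in K|\theta).$$

Both have mean $a=P(\xi\in K)$ under the joint law. We call the coverage *asymptotically exact* if $\operatorname{Var}\beta\to0$ under the prior.

**Remarks.** 1. Since $E\beta=a$, the one-sided requirement $\beta\ge a-o_P(1)$ is equivalent to exactness.

2. Random radii are handled as follows. Let $T$ be a norm of $\xi$. Suppose that, for each $a\in(0,1)$, both conditional probabilities of the ball with unconditional probability $a$ converge in probability to $a$. By monotonicity,

$$\sup_t|P(T\le t|Y)-P(T\le t|\theta)|\to0\quad\text{in probability}.\tag{2}$$

Moreover, for each $\eta>0$, the posterior $1-\alpha$ quantile of $T$ lies between the unconditional quantiles of orders $1-\alpha\pm\eta$ with probability tending to one. So the usual credible ball has coverage tending to $1-\alpha$ in prior probability.

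3. Throughout, $X$ is standard normal in $\mathbb R^p$, with law $\gamma$, and $h_m$ are the orthonormal Hermite polynomials. Recall that $\|h_m\|_4\le3^{m/2}$. We write $W_k(F)$ for the squared $L_2$ norm of the degree $k$ part of the Hermite expansion of $F$. Thus

$$W_1(F)=|E[FX]|^2,\qquad W_2(F)=\tfrac12\|E[F(I-XX^T)]\|^2,$$

where $\|\cdot\|$ is the Frobenius norm. The operator $U_\rho F(x)=EF(\rho x+\sqrt{1-\rho^2}X)$ multiplies the degree $k$ part by $\rho^k$. In Sections 2 and 3, $c$ and $C$ are positive absolute constants.

Section 2 proves an inequality for Hessians. Section 3 applies it to Gaussian priors (Theorem 6), and Section 4 to heavy tailed priors (Theorems 7 and 8).

## 2. An inequality for Hessians

The Hessian of a function may be large in directions that change with $x$, in which case a matrix dominating it can have a very small mean. The next result says that such a function has almost no weight at low degrees beyond the first.

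**Theorem 1.** *Let $F\in C^2(\mathbb R^p)$ be bounded, with bounded first and second derivatives. Suppose that $-\Gamma(x)\preceq\nabla^2F(x)\preceq\Gamma(x)$ and $\|\Gamma(x)\|\le1$ for all $x$. Then*

$$W_k(F)\le C^k\,\|E\Gamma(X)\|^{1/2},\qquad k\ge2.$$

The proof integrates by parts along a basis chosen adaptively, and needs two lemmas.

Fix an orthogonal decomposition $\mathbb R^p=\bigoplus_s\mathcal E_s$ into *blocks*, indexed by distinct integers, with projections $P_s$ and weights $d_s=2^{-s}$. For matrices define the seminorm and size

$$\|A\|_*^2=\sum_sd_s^{-2}\|P_sAP_s\|^2,\qquad r(A)=\max_sd_s^{-2}\|P_sAP_s\|_{\rm op}.$$

Let $\langle\cdot,\cdot\rangle_*$ be the associated bilinear form. For $A,B\succeq0$,

$$0\le\langle A,B\rangle_*\le r(A)\operatorname{tr}B.\tag{3}$$

For polynomials $\varphi,\psi$ put $S(\varphi,\psi)=E[\nabla\varphi\nabla\psi^T]$ and $S(\varphi)=S(\varphi,\varphi)$.

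**Lemma 2.** *For polynomials of any degree,*

$$\|S(\varphi,\psi)\|_*^2\le9\big\{\langle S(\varphi),S(\psi)\rangle_*+r(S(\varphi))\|\psi\|_2^2\big\}.$$

*Proof.* In each block choose coordinates diagonalizing $P_sS(\varphi)P_s$. Write $i\sim j$ if the two coordinates lie in the same block, and $d_i$ for the weight of the block of $i$. The functions $\varphi_i=\partial_i\varphi/d_i$ are orthogonal within each block. Put $r_i=\|\varphi_i\|_2^2$ and $r=\max r_i=r(S(\varphi))$. We may assume $r>0$. Let $\partial_j^*=x_j-\partial_j$ and $\mathcal N=\sum_jr_j\partial_j^*\partial_j$. Then

$$\|S(\varphi,\psi)\|_*^2=\sum_{i\sim j}\langle\varphi_i,\partial_j\psi\rangle^2,\qquad \langle S(\varphi),S(\psi)\rangle_*=\langle\psi,\mathcal N\psi\rangle.$$

By Bessel's inequality, the pairs with $r_i\le r_j$ contribute at most $\sum_jr_j\|\partial_j\psi\|_2^2=\langle\psi,\mathcal N\psi\rangle$.

For the other pairs, take numbers $B_{ij}$ supported on $\{i\sim j,\ r_j<r_i\}$ with $\sum B_{ij}^2=1$. Then $\sum B_{ij}\langle\varphi_i,\partial_j\psi\rangle=\langle\chi,\psi\rangle$, where

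$$\chi=\sum_j\partial_j^*u_j,\qquad u_j=\sum_iB_{ij}\varphi_i.$$

By duality and the Cauchy–Schwarz inequality, it suffices to prove

$$\langle\chi,(\mathcal N+2r)^{-1}\chi\rangle=\int_0^\infty e^{-2rt}\langle\chi,R_t\chi\rangle\,dt\le\tfrac92,\qquad R_t=e^{-t\mathcal N}.\tag{4}$$

On Hermite polynomials one checks that $R_t\partial_l^*=e^{-tr_l}\partial_l^*R_t$, that $\partial_jR_t=e^{-tr_j}R_t\partial_j$, and that $\partial_j\partial_l^*=\delta_{jl}+\partial_l^*\partial_j$. Hence

$$\langle\chi,R_t\chi\rangle=\sum_je^{-tr_j}\langle u_j,R_tu_j\rangle+\sum_{j,l}e^{-t(r_j+r_l)}\langle\partial_lu_j,R_t\partial_ju_l\rangle.$$

The first sum is at most $\sum B_{ij}^2r_i\le r$, and contributes at most $1/2$ to (4).

For the second, put $v_k(t)=\sum_lB_{kl}e^{-tr_l}\varphi_l$, which vanishes if $r_k=0$. Since partial derivatives commute and the weights are constant on blocks, the second sum equals

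$$\sum_{i,k}\langle\partial_iv_k,R_t\partial_kv_i\rangle\le\sum_{i,k}\frac{r_i}{r_k}\langle\partial_iv_k,R_t\partial_iv_k\rangle\le e^{rt}\sum_k\frac{\langle v_k,\mathcal NR_tv_k\rangle}{r_k}.$$

Here only indices with $r_i,r_k>0$ appear. Orthogonality gives $\|v_k(t)-v_k(0)\|_2\le rt\|v_k(0)\|_2$. Also $0\preceq\mathcal NR_t\preceq1/t$. Therefore

$$\langle v_k(t),\mathcal NR_tv_k(t)\rangle\le2\langle v_k(0),\mathcal NR_tv_k(0)\rangle+2r^2t\|v_k(0)\|_2^2.$$

The integral of the right side against $e^{-rt}dt$ is at most $4\|v_k(0)\|_2^2\le4r_k\sum_lB_{kl}^2$. So the second sum contributes at most $4$ to (4). □

**Lemma 3.** *There is an absolute $\rho\in(0,1)$ with the following property. Let $\psi$ be a polynomial, and let $q$ be $U_\rho\psi$ with its parts of degrees $0$ and $1$ removed. Then there is a random matrix $M=M(X)$ such that, for every $F$ with the smoothness in Theorem 1,*

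$$E[Fq]=E\operatorname{tr}(M\nabla^2F),\qquad E\|MM^T\|_*^2\le\|S(\psi)\|_*^2.$$

*Proof.* We reveal $X$ in $p$ steps, along orthonormal vectors that each lie in a single block. After $t$ steps the state consists of:

- the unrevealed subspace $V$, whose projection $P_V$ commutes with every $P_s$;
- a polynomial $\psi_t$ on $V$ with $U_\rho\psi(X)=U_\rho\psi_t(P_VX)$;
- a matrix $\Lambda\succeq0$.

Given the past, $P_VX$ is standard normal on $V$. Initially $V=\mathbb R^p$, $\psi_0=\psi$ and $\Lambda=0$. Within a step, expectations are conditional on the past.

*One step.* Let $J=S(\psi_t)+P_V\Lambda P_V$ and $r=r(J)$. Choose measurably a block $s$ and a unit eigenvector $e\in V\cap\mathcal E_s$ of $P_sJP_s$ with eigenvalue $\lambda=rd_s^2$. Let $P'$ be the projection on $V'=V\cap e^\perp$, and put $g=\langle e,X\rangle$, $y=P'X$. Expand

$$\psi_t=\sum_{m\ge0}h_m(g)\varphi_m(y),\qquad S_m=S(\varphi_m).$$

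We have $\sum_m m\|\varphi_m\|_2^2=e^TS(\psi_t)e$ and $P'S(\psi_t)P'=\sum_mS_m$. Consequently

$$\|\varphi_m\|_2^2\le\lambda\quad(m\ge1),\qquad r(S_m)\le r\quad(m\ge0).\tag{5}$$

Reveal $g$, and update the state to $V'$, $\psi_{t+1}=\sum_m\rho^mh_m(g)\varphi_m$ and $\Lambda'=\Lambda+bb^T$, where

$$b=\sum_{m\ge2}\frac{\rho^mh_{m-2}(g)}{\sqrt{m(m-1)}}(E\varphi_m)\,e+\sum_{m\ge1}\frac{\rho^{m+1}h_{m-1}(g)}{\sqrt m}E\nabla\varphi_m.$$

*The identity.* Let $A_t=E\psi_t+\rho\langle E\nabla\psi_t,P_VX\rangle$ be the affine part of $U_\rho\psi_t$. Then

$$A_{t+1}-A_t=\sum_{m\ge2}\rho^mh_m(g)E\varphi_m+\sum_{m\ge1}\rho^{m+1}h_m(g)\langle E\nabla\varphi_m,y\rangle.$$

Two Gaussian integrations by parts give $E[F(A_{t+1}-A_t)]=E[e^T\nabla^2F\,b]$. Since $A_p-A_0=q$, the identity holds with $M=\sum be^T$, summed over the steps. The vectors $e$ are orthonormal, so $MM^T$ is the final value of $\Lambda$.

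*The bound.* We show that $\|J\|_*^2+\|\Lambda\|_*^2$ is a supermartingale. Its initial value is $\|S(\psi)\|_*^2$, so this finishes the proof.

By (5), each vector $v=(E\varphi_m)e$ or $v=E\nabla\varphi_m$, $m\ge1$, has $|v|^2\le\lambda$ and $r(vv^T)\le r$. So $\|vv^T\|_*^2\le r\lambda$ by (3). The map $v\mapsto\|vv^T\|_*^{1/2}=(\sum_sd_s^{-2}|P_sv|^4)^{1/4}$ is a norm. For $\rho\le1/4$, Minkowski's inequality therefore gives

$$E|b|^2\le C\rho^4\lambda,\qquad E\|bb^T\|_*^2\le C\rho^8r\lambda.\tag{6}$$

As $b\in V$ and $r(P_V\Lambda P_V)\le r$, it follows that

$$E\|\Lambda'\|_*^2\le\|\Lambda\|_*^2+C\rho^4r\lambda.\tag{7}$$

Now put $J_0=S_0+P'\Lambda P'$. Since $e$ is an eigenvector of its block,

$$\kappa:=\|J\|_*^2-\|J_0\|_*^2=r\lambda+2\sum_{m\ge1}\langle J_0,S_m\rangle_*+\sum_{m,l\ge1}\langle S_m,S_l\rangle_*.$$

Every term here is nonnegative. The updated matrix is $J'=J_0+Z+P'bb^TP'$, where

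$$Z=\sum_{(m,l)\ne(0,0)}\rho^{m+l}h_m(g)h_l(g)S(\varphi_m,\varphi_l).$$

For $l\ge1$, Lemma 2 and (5) give $\|S(\varphi_m,\varphi_l)\|_*^2\le9\kappa$. By transposition the same holds for $m\ge1$. Hence $E\|Z\|_*^2\le C\rho^2\kappa$. Also $EZ=\sum_{m\ge1}\rho^{2m}S_m$, so $2\langle J_0,EZ\rangle_*\le\rho^2\kappa$. Finally $\langle J_0,P'bb^TP'\rangle_*\le r|b|^2$. With (6), these bounds yield

$$E\|J'\|_*^2\le\|J_0\|_*^2+C\rho^2\kappa=\|J\|_*^2-(1-C\rho^2)\kappa.$$

Add (7), use $\kappa\ge r\lambda$, and take $\rho$ small. □

*Proof of Theorem 1.* Assume $W_k(F)>0$, and let $\psi$ be the degree $k$ part of $F$, scaled to norm one. Then $\operatorname{tr}S(\psi)=k$.

Let $\mathcal E_s$ be spanned by the eigenvectors of $S(\psi)$ with eigenvalues in $(4^{-s-1},4^{-s}]$. Give the kernel an unused index $s$ with $p4^{-s}\le1$. With $D=\sum d_sP_s$ we have $\|S(\psi)\|_*^2\le k$ and $\|D\|^2\le5k$. Lemma 3 gives

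$$\rho^kW_k(F)^{1/2}=E\operatorname{tr}(M\nabla^2F).$$

Take singular value decompositions $P_sM=\sum_i\mu_{si}u_{si}v_{si}^T$, with $u_{si}\in\mathcal E_s$. Then $\|MM^T\|_*^2=\sum d_s^{-2}\mu_{si}^4$. Fix $R>0$. The vectors $u_{si}$ are orthonormal, so the terms with $\mu_{si}>Rd_s$ form a matrix of norm at most $\|MM^T\|_*/R$. Since $\|\nabla^2F\|\le\|\Gamma\|\le1$, they contribute at most $\sqrt k/R$.

For the remaining terms we use $|v^T\nabla^2F\,u|^2\le(u^T\Gamma u)(v^T\Gamma v)$. Their contribution is at most

$$R\,E\big[(\operatorname{tr}\Gamma D)^{1/2}(\operatorname{tr}\Gamma D')^{1/2}\big],\qquad D'=\sum_sd_s\Pi_s,\quad\Pi_s=\sum_iv_{si}v_{si}^T.$$

Each $\Pi_s$ is a projection of rank at most $\dim\mathcal E_s$. Hence

$$\|D'\|^2\le\sum_sd_s^2\dim\mathcal E_s\Big(1+2\sum_{j\ge1}2^{-j}\Big)=3\|D\|^2.$$

Since $D$ is nonrandom, $E\operatorname{tr}\Gamma D\le\|E\Gamma\|\|D\|$. Altogether

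$$\rho^kW_k(F)^{1/2}\le C\sqrt k\,\big(R^{-1}+R\|E\Gamma\|^{1/2}\big),$$

and it remains to optimize over $R$. □

## 3. Gaussian priors

Convexity enters through two classical facts [2]. The first is Prékopa's theorem that marginals of log-concave functions are log-concave. The second is the Brascamp–Lieb inequality: a probability density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$ has covariance at most $\int(\nabla^2\Psi)^{-1}e^{-\Psi}$.

**Lemma 4.** *Let $f:\mathbb R^p\to[0,1]$ be log-concave and let $G=U_{1/3}f$. Put*

$$a=Ef,\quad m=E[fX],\quad H=E[f(I-XX^T)],\quad N=mm^T/a,$$

*with $N=0$ if $a=0$. Then $\operatorname{tr}N\le1$, and there is a matrix field $\Gamma$ with*

$$\|\Gamma\|\le1,\quad-\Gamma\preceq\nabla^2G\preceq\Gamma,\quad\nabla G\nabla G^T\preceq\Gamma,\quad E\Gamma\preceq H+2N.\tag{8}$$

*Proof.* Assume $a>0$. Bessel's inequality gives $|m|^2\le a$. With $f_x=f((x+\sqrt8X)/3)$,

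$$\nabla G(x)=8^{-1/2}E[f_xX],\qquad\nabla^2G(x)=\tfrac18E[f_x(XX^T-I)].$$

Thus $|\nabla G|^2\le G/8$ and $\|\nabla^2G\|\le\sqrt2/8$. The same formulas show that $\Psi=-\log G$ has $\nabla^2\Psi\preceq I/8$. Prékopa's theorem gives $\nabla^2\Psi\succeq0$.

Write $\nabla^2G=A-B$, with $A=\nabla G\nabla G^T/G$ and $B=G\nabla^2\Psi$. Set $\Gamma=A+B=2A-\nabla^2G$. The first three assertions of (8) follow.

The measure $G\,d\gamma/a$ has covariance $I-(H+N)/(9a)$. Since $(I+\nabla^2\Psi)^{-1}\preceq I-\frac89\nabla^2\Psi$, the Brascamp–Lieb inequality gives $0\preceq EB\preceq(H+N)/8$. Also $E\nabla^2G=-H/9$. Therefore

$$E\Gamma=2EB-\tfrac19H\preceq\tfrac5{36}(H+N)+\tfrac19N\preceq H+2N.\qquad\square$$

**Proposition 5.** *Let $f:\mathbb R^p\to[0,1]$ be log-concave, and let $\delta=W_1(f)+W_2(f)$. For $0<v\le1$,*

$$\sum_{k\ge1}(1-v)^kW_k(f)\le2\delta^{cv}.$$

*Proof.* Hölder's inequality gives $|m|\le3^{1/4}a^{3/4}$, and so $\|N\|\le(3\delta)^{1/3}$. Also $\|H\|\le\sqrt{2\delta}$. Theorem 1 and Lemma 4 now give $W_k(f)=9^kW_k(G)\le A^k\delta^{1/6}$ for all $k\ge1$, with an absolute $A\ge1$.

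We may assume $\delta>0$. Let $k_0=\log(1/\delta)/(12\log2A)$. The terms with $k\le k_0$ sum to at most $\delta^{1/12}$. The others sum to at most $e^{-vk_0}$, because $\sum W_k(f)\le1$. □

For a credible set under (G), define the posterior moments

$$m=E[\xi\,1_K(\xi)|Y],\qquad H=E[(I-\xi\xi^T)1_K(\xi)|Y],$$

and put

$$\Delta=\sum_k(1-w_k)m_k^2+\tfrac12\sum_{k,l}(1-w_k)(1-w_l)H_{kl}^2.$$

These quantities do not depend on $Y$.

**Theorem 6 (Gaussian priors).** *Assume (D) and (G), and let $w=\min_kw_k$. For every convex $K$,*

$$\Delta\le\operatorname{Var}\beta\le C\Delta^{cw}.$$

*In particular, if $w$ is bounded away from zero, coverage is asymptotically exact if and only if $\Delta\to0$.*

*Proof.* Regard $\beta$ as a function of $\zeta$. By (1), its Hermite coefficient with multi-index $\alpha$ is that of $1_K$ multiplied by $\prod(1-w_k)^{\alpha_k/2}$. So $W_1(\beta)+W_2(\beta)=\Delta$, which proves the lower bound.

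Let $R$ be diagonal with $R_{kk}^2=(1-w_k)/(1-w/2)$, and put $f(x)=P(Rx+(I-R^2)^{1/2}X\in K)$. Then $f$ is log-concave, $\beta=U_{\sqrt{1-w/2}}f$, and $W_1(f)+W_2(f)\le4\Delta$. Apply Proposition 5 with $v=w/2$. □

**Remarks.** In the first two remarks, $w_k\equiv w\in(0,1)$ is fixed.

1. The exponent has the right order in $w$. For a cube $[-u,u]^p$ of fixed probability, $\Delta=p^{-1+o(1)}$. Let $\xi_1,\xi_1'$ be standard normal with correlation $1-w$. Then $\operatorname{Var}\beta\asymp pP(|\xi_1|>u,|\xi_1'|>u)=p^{-w/(2-w)+o(1)}$.

2. Convexity is needed. For $K=\{\sum h_3(x_k)\le0\}$, symmetry and the central limit theorem give $\Delta\to0$, while $\operatorname{Var}\beta$ has a positive limit.

3. So is the lower bound on $w$. If $w\to0$ quickly enough, the coverage of the cube is close to zero or one. For arbitrary weights, Proposition 5 still gives $\operatorname{Var}(U_{\sqrt{1-\eta}}\beta)\le2\Delta^{c\eta}$. This bounds the variation of coverage averaged over small random perturbations of the truth.

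**Example.** Fix $a$ and $w_k\equiv w$ in $(0,1)$. Let $K$ be a norm ball invariant under an irreducible group of orthogonal maps. Then $m=0$ and $H$ is scalar, so

$$\Delta=\frac{(1-w)^2(\operatorname{tr}H)^2}{2p},\qquad\operatorname{tr}H=\frac d{dr}\gamma(rK)\Big|_{r=1}.$$

For the Euclidean ball $\operatorname{tr}H\asymp\sqrt p$, and we recover the failure found in [12].

In general $\log\gamma(rK)$ is concave in $r$. So coverage is exact whenever shrinking $K$ by the factor $1-p^{-1/2}$ loses only $o(1)$ probability. The operator norm of a $d\times d$ Gaussian matrix has relative fluctuations of order $d^{-2/3}$, with a continuous limit law [11], whereas $p^{-1/2}=d^{-1}$. Operator norm credible balls therefore have asymptotically exact coverage for every fixed $w$.

## 4. Heavy tailed priors

Under (H) the error is not Gaussian, its law need not be log-concave, and the posterior probability of $\{\xi\in K\}$ depends on $Y$. We first prove a theorem about general product measures.

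Let $\xi_1,\dots,\xi_p$ be i.i.d. with a fixed law $\nu$, and let $L_2^0(\nu)$ denote the square integrable functions of mean zero. A *linear statistic* is a sequence

$$L_p=\sum_iu_{pi}\varphi_{pi}(\xi_i),$$

where $\sum_iu_{pi}^2$ is bounded and all the $\varphi_{pi}$ lie in one compact subset of $L_2^0(\nu)$. For $f=f_p=1_{K_p}(\xi)$, consider two conditions.

**(L)** $\operatorname{Cov}(f,\chi(L_p))\to0$ for every linear statistic and every bounded continuous $\chi$.

**(Q)** $\sum_{i<j}\big(E[f\varphi(\xi_i)\varphi(\xi_j)]\big)^2\to0$ for every $\varphi\in L_2^0(\nu)$.

Condition (Q) says that $f$ is asymptotically uncorrelated with every quadratic statistic $\sum_{i<j}A_{ij}\varphi(\xi_i)\varphi(\xi_j)$ of bounded variance.

**Theorem 7 (Product measures).** *Suppose that $\nu$ has a density bounded below by $c_0e^{-C_0x^2}$ for some $c_0,C_0>0$. Let $(\xi_i,\Xi_i)$ be i.i.d. pairs with a fixed law, and suppose that the operator $\mathcal T\varphi=E[\varphi(\xi_1)|\Xi_1]$ on $L_2^0(\nu)$ is compact with norm less than one. If the convex sets $K_p$ satisfy (L) and (Q), then*

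$$\operatorname{Var}P(\xi\in K_p|\Xi)\to0.\tag{9}$$

*If $\mathcal T$ is also injective, then (9) implies (L) and (Q).*

*Proof.* *Step 1: a Gaussian component.* Choose $s,\kappa\in(0,1)$ so small that the density $r$ of $\kappa N(0,s^2)$ with respect to $\nu$ satisfies $r(x)\le\frac12e^{-x^2}$. We may generate $\xi_i$ as $sX_i$ with probability $\kappa$, and otherwise independently of $X_i$ from the remaining part of $\nu$. Then

$$E[\chi(X_i)|\xi_i=x]=r(x)\chi(x/s)+(1-r(x))E\chi(X_i).\tag{10}$$

Given the coin tosses and the non-Gaussian draws, $\xi$ is affine in $X$. So $F=E[f|X]$ is a mixture of indicators of convex sets. Averaging Lemma 4 over the mixture shows that $G=U_{1/3}F$ satisfies (8), with $H=E[F(I-XX^T)]$ and some $N\succeq0$ of trace at most one.

Put $\eta_m(x)=E[h_m(X_i)|\xi_i=x]$. The map $\varphi\mapsto E[\varphi(\xi_i)|X_i]=\kappa\varphi(sX_i)+\text{const}$ is injective on $L_2^0(\nu)$. Its adjoint therefore has dense range, and the $\eta_m$, $m\ge1$, span a dense subspace of $L_2^0(\nu)$.

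*Step 2: consequences of (L) and (Q).* By truncation, (L) extends to continuous $\chi$ for which $E\chi(L_p)^2$ is bounded. The entries of $H$ are $H_{ii}=-\sqrt2E[f\eta_2(\xi_i)]$ and $H_{ij}=-E[f\eta_1(\xi_i)\eta_1(\xi_j)]$. Thus (L) and (Q) give $\|H\|\to0$.

Next let $\ell_t(x)=E[e^{tX_i-t^2/2}|\xi_i=x]$. By (10), $\ell_t\ge1/2$. For bounded $t$, its first two derivatives in $t$ are bounded uniformly in $x$. So $t\mapsto t^{-1}\log\ell_t$ extends continuously to $t=0$ as a map into $L_\infty$, and $E\log\ell_t(\xi_i)=O(t^2)$.

For vectors $u=u_p$ of bounded length, $\log\prod\ell_{u_i}(\xi_i)$ is therefore a linear statistic plus a bounded constant. The product has second moment at most $e^{|u|^2}$. Hence (L) gives

$$\operatorname{Cov}(F,e^{\langle u,X\rangle})\to0.\tag{11}$$

*Step 3: $W_k(F)\to0$ for every $k\ge1$.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $N$. It suffices to work along a subsequence on which $\lambda_j\to\lambda_j^*$ for every $j$. Then $\sum\lambda_j^*\le1$.

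Fix integers $J<J'$. Split $X=(z,z',y)$ along the eigenvectors with indices in $[1,J]$, $(J,J']$ and $(J',p]$. Since $\lambda_j\le1/j$, the $y$ block of $\Gamma$ satisfies

$$\|E\Gamma_{yy}\|\le\varepsilon:=\|H\|+2/\sqrt{J'}.$$

The Gaussian Poincaré inequality in $z'$, together with (8), gives

$$\|G-E[G|z,y]\|_2^2\le\sqrt{J'}\,\|H\|+2\sum_{J<j\le J'}\lambda_j.\tag{12}$$

Expand $E[G|z,y]=\sum_\alpha h_\alpha(z)G_\alpha(y)$ in the Hermite basis of $\mathbb R^J$. Its weight at degree $k$ is $\sum_{|\alpha|\le k}W_{k-|\alpha|}(G_\alpha)$, and the number of terms depends only on $J$ and $k$. They are of three kinds.

- For $\alpha\ne0$, $W_0(G_\alpha)\to0$. This follows from (11), since the exponentials span a dense subspace of $L_2$ in the variable $z$.
- We have $W_1(G_\alpha)\le\varepsilon$, since $(E[h_\alpha\partial_vG])^2\le v^T(E\Gamma)v$ for each unit vector $v$ in the $y$ space.
- For $l\ge2$, apply Theorem 1 to $G_\alpha$ with $\Gamma_\alpha=E[|h_\alpha(z)|\Gamma_{yy}|y]$. Here $\|\Gamma_\alpha\|\le1$. Splitting at $|h_\alpha|=\varepsilon^{-1/2}$ gives $\|E\Gamma_\alpha\|\le2\sqrt\varepsilon$. So $W_l(G_\alpha)\le2C^l\varepsilon^{1/4}$.

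Combine these bounds with (12). Let $p\to\infty$, then $J'\to\infty$, and finally $J\to\infty$. We obtain $W_k(F)=9^kW_k(G)\to0$.

*Step 4: return to $\nu$.* For $\varphi_1,\dots,\varphi_k\in L_2^0(\nu)$ put

$$w_p(\varphi_1,\dots,\varphi_k)=\sum_{i_1<\dots<i_k}\big(E[f\varphi_1(\xi_{i_1})\cdots\varphi_k(\xi_{i_k})]\big)^2.$$

This is the squared norm of a multilinear map, and is at most $\prod\|\varphi_l\|_2^2$ by Bessel's inequality. If $\varphi_l=\eta_{m_l}$, it is at most $W_{m_1+\dots+m_k}(F)$. By Step 3 and density,

$$w_p(\varphi_1,\dots,\varphi_k)\to0\quad\text{for all }k\ge1\text{ and all }\varphi_1,\dots,\varphi_k.\tag{13}$$

Let $(e_j)$ be an orthonormal basis of eigenfunctions of $\mathcal T^*\mathcal T$, with eigenvalues $t_j$. Then

$$\operatorname{Var}E[f|\Xi]=\sum_{k\ge1}\sum_{j_1,\dots,j_k}t_{j_1}\cdots t_{j_k}\,w_p(e_{j_1},\dots,e_{j_k}).\tag{14}$$

The $w_p$ in this formula sum to at most one. Since $\mathcal T$ is compact with norm less than one, only finitely many of the coefficients exceed any given positive number. So (13) implies (9).

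*Step 5: the converse.* If $\mathcal T$ is injective, all $t_j$ are positive, and (9) implies (13) by (14) and density. Condition (Q) is a case of (13).

For (L), tightness and scaling reduce us to $\chi(x)=e^{\mathrm ix}$. Write

$$e^{\mathrm iL_p}=\prod_j\big(c_j+u_j\tilde\varphi_j(\xi_j)\big),\qquad c_j=Ee^{\mathrm iu_j\varphi_j(\xi_j)}.$$

Here $|c_j|\le1$. The $\tilde\varphi_j$ lie in a compact subset of complex $L_2^0(\nu)$, because $(u,\varphi)\mapsto(e^{\mathrm iu\varphi}-1)/u$ is continuous into $L_2$, also at $u=0$.

Expand the product into orthogonal terms. Those of order greater than $k$ have total squared norm at most $\sum_{l>k}B^l/l!$, for some $B$ independent of $p$. In the others, projecting the $\tilde\varphi_j$ on a suitable fixed finite dimensional subspace causes an arbitrarily small error. After that, the covariance with $f$ tends to zero by (13) and the Cauchy–Schwarz inequality. □

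**Theorem 8 (Heavy tailed priors).** *Assume (D) and (H). If the convex sets $K_p$ satisfy (L) and (Q), then*

$$P(\theta-\hat\theta\in K_p|Y)-a_p\to0,\qquad P(\theta-\hat\theta\in K_p|\theta)-a_p\to0$$

*in probability, where $a_p=P(\theta-\hat\theta\in K_p)$.*

*Proof.* We check the hypotheses of Theorem 7 for $\Xi=\theta$ and for $\Xi=Y$, working with one coordinate.

If $\pi$ is the marginal density of $Y$, then $\hat\theta(y)=y+(\log\pi)'(y)$. Hence

$$E[e^{t(\theta-y)}|Y=y]=e^{t^2/2}\frac{\pi(y+t)}{\pi(y)}\in\big[e^{t^2/2-b|t|},e^{t^2/2+b|t|}\big].\tag{15}$$

So the posterior variance $\hat\theta'(y)$ is bounded above. It is also bounded away from zero. Otherwise the posterior laws of $\theta-y$, along with their moment generating functions, would converge to a point mass along some sequence. This contradicts the lower bound in (15).

Given $\theta$, the error has density $\phi(y-\theta)/\hat\theta'(y)$ at $x$, where $\phi$ is the standard normal density and $y=\hat\theta^{-1}(\theta-x)$. This density is continuous, bounded, and at least a constant times $\phi(|x|+b)$. The lower bound on $\nu$ follows.

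By Scheffé's lemma, the law of $\theta$ given $\xi=x$ is continuous in $x$ in total variation. The same holds for the law of $Y$ given $\xi=x$, since $\hat\theta(Y)=\theta-x$ and translation is continuous in $L_1$.

For compactness, note first that $P(|\xi|>R|\Xi)\to0$ uniformly as $R\to\infty$. This follows from $|\xi|\le|\epsilon|+b$ when $\Xi=\theta$, and from (15) when $\Xi=Y$. By the Cauchy–Schwarz inequality, $\mathcal T$ is thus the norm limit of the operators $\varphi\mapsto E[\varphi(\xi)1_{|\xi|\le R}|\Xi]$.

On $L_2$, the adjoint of such an operator sends $\psi$ to $1_{|x|\le R}E[\psi(\Xi)|\xi=x]$. Averaging over the cells of a fine partition of $[-R,R]$ gives a finite rank approximation to it. By continuity in total variation, the error has arbitrarily small norm on $L_\infty$. It has norm at most $2$ on $L_1$, and so, by interpolation, arbitrarily small norm on $L_2$. Hence $\mathcal T$ is compact.

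The norm of $\mathcal T$ is therefore attained. If it were one, a nonconstant function of $\xi$ would equal a function of $\Xi$ almost surely. This is impossible, since $(\xi,\Xi)$ has a positive joint density. □

The conditions can often be verified by symmetry and counting alone.

**Corollary 9 (Simultaneous intervals).** *Assume (D) and (H), with a symmetric prior. Let $x\mapsto\max_{j\le n_p}|\langle v_j,x\rangle|$ be a norm invariant under a group of signed permutations that acts irreducibly on $\mathbb R^p$. If $\log n_p=o(\sqrt p)$, then (2) holds for this norm. The simultaneous $1-\alpha$ credible intervals of common width for the $\langle v_j,\theta\rangle$, centered at their posterior means, have coverage tending to $1-\alpha$ in prior probability.*

*Proof.* We first recall a bound of Nazarov's type [17], as used in [6]. Consider a polyhedron with at most $n$ facets, lying at signed distances $t_j$ from the origin and having Gaussian surface areas $s_j$. By the divergence theorem, the integral of $p-|x|^2$ over it with respect to $\gamma$ equals $\sum t_js_j$.

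The outward prisms over the facets are disjoint. For $t_j>0$, the $j$th prism has measure at least $s_j/(1+t_j)$. Also $s_j\le\phi(t_j)$. With $t=1+\sqrt{2\log n}$,

$$\sum_jt_js_j\le t(1+t)+nt\phi(t)\le C\log(2n).$$

Now let $K_p$ be any ball of the given norm. In Step 1 above, $F$ is a mixture of indicators of polyhedra with at most $2n_p$ facets. So $\operatorname{tr}H\le C\log(4n_p)$.

The construction is equivariant under the group, because $\nu$ is symmetric. Hence $H$ and $N$ are scalar, $W_1(F)=0$, and

$$\|E\Gamma\|\le(\operatorname{tr}H+2)/\sqrt p\to0.$$

Theorem 1 gives $W_k(F)\to0$ for all $k\ge2$. Step 4 then gives (9) for $\Xi=\theta$ and $\Xi=Y$. Apply Remark 2 of Section 1. □

**Example.** The corollary covers all signed sums of $k$ distinct coordinates when $k\log p=o(\sqrt p)$. It also covers all the functionals $\sum a_ib_jc_k\theta_{ijk}$ of a $d\times d\times d$ table, with $a,b,c\in\{\pm1\}^d$. There $\log n_p\asymp d$ while $\sqrt p=d^{3/2}$. No limit law for the maximum is needed.

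**Remark.** We have not determined whether $\mathcal T$ is injective under (H). Theorem 8 accordingly asserts only that (L) and (Q) are sufficient.

## 5. Related work

The failure for squared loss is due to Cox [4] and Freedman [10], and our setting is that of Johnstone [12]. Later positive results treat particular shapes or modify the credible set. Knapik, van der Vaart and van Zanten [15] study Hilbert balls and linear functionals, and Yang, Bhattacharya and Pati [19] study intervals and bands in Gaussian process regression. Castillo and Nickl [3] obtain exact coverage in weak norms, where the prior's effect vanishes. Szabó, van der Vaart and van Zanten [18] inflate adaptive balls. These papers work at fixed true parameters. Our statements hold only in prior probability, but they apply to all convex sets, in a regime where the prior's effect persists.

Property (9) is a form of noise sensitivity. Benjamini, Kalai and Schramm [1] proved that a monotone Boolean function is noise sensitive exactly when its weight at degree one vanishes. Keller and Kindler [13] gave a polynomial bound, and Keller, Mossel and Sen [14] a Gaussian version based on coordinate influences. Proposition 5 and Theorem 7 are counterparts with convexity in place of monotonicity.

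That analogy, and the role of degree two in it, were developed by De and Servedio [7] and by De, Nadimpalli and Servedio [5, 6]. Up to a constant, the diagonal entries of $H$ are the convex influences of [5], which also uses an inequality of Brascamp–Lieb type. Those papers bound influences and low degree weights from below. Here we bound the weights of all higher degrees from above in terms of the first two.

The adaptive revealing in Lemma 3 draws on Eldan's stochastic localization [9] and on decision tree regularity lemmas [8]. The rule of revealing the direction whose influence is largest relative to its initial value was suggested by the maximum adjacency ordering of Nagamochi and Ibaraki [16]. Splitting a Gaussian component off a density is a classical device, and the three-way division of a spectrum in Step 3 is familiar from proofs of regularity lemmas.
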